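\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\title{Codelength Validity of the $l_0$ Penalty\\ with a Small Initial Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee and Barron gave the $l_0$ penalty in linear regression a two stage
description length interpretation, with no term growing in the coefficients, by
conditioning on $p$ initial observations. We ask how many are needed when at most
$k$ of the $p$ coefficients are nonzero. For Gaussian designs $k+1$ suffice and
$k-1$ do not. For designs with bounded entries and sparse eigenvalues bounded
below, a random initial sample of order $k\log k\log(ep/k)$ suffices, and this
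order cannot be lowered. The main step is that this many random rows preserve the
$l_1$ norm of $X\theta$ for all $k$-sparse $\theta$ at once. This is a logarithmic
factor fewer than the restricted isometry bounds known to us, and it matches the
known lower bound.
\end{abstract}

\section{Introduction}
In the MDL approach, a penalty is justified by showing that the penalized log
likelihood is at least the length of a two stage code
\cite{BC,BHLL}. A penalty that only counts parameters meets an obstacle when the
parameters are unbounded, since no code can then come within a constant of the
maximized likelihood. Later work on regression mostly lets the penalty grow with
the coefficients \cite{KT} or restricts the set of means \cite{M}. A different
remedy is to regard part of the data as already known to the decoder \cite{LB,G},
much as training samples are used with improper priors \cite{BP}. Chatterjee and
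Barron \cite{CB} used this remedy for the $l_0$ penalty. They condition on $p$
observations and obtain a valid penalty with leading terms
$k(\theta)\log n+2\log\binom{p}{k(\theta)}$, where $k(\theta)$ counts the nonzero
coefficients. Their construction needs $n>p$, and the $p$ observations are left
uncompressed however sparse the model is. We ask how small the initial sample can be.

Let $X$ be an $n\times p$ design known to encoder and decoder, and let the data
$Z\in\R^n$ have density $P_\theta$, normal with mean $X\theta$ and identity
covariance. Write $S(\theta)$ for the support of $\theta$ and
$\Theta_k=\{\theta:k(\theta)\le k\}$, where $1\le k\le p$. We assume throughout
that any $k$ columns of $X$ are linearly independent. A set $I$ of rows, chosen
without looking at $Z$, splits the data into $Z_{in}$ and the remainder $Z_f$.
Following \cite{CB}, call $\pen(\theta|Z_{in})$ \emph{valid} if for every
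$Z_{in}$ there are a countable $\tilde\Theta\subset\Theta_k$ and lengths $L$ with
$\sum_{\tilde\Theta}e^{-L(\tilde\theta|Z_{in})}\le1$ such that, for every $Z_f$,
\begin{equation}\label{valid}
\begin{split}
&\inf_{\theta\in\Theta_k}\{-\log P_\theta(Z)+\pen(\theta|Z_{in})\}\\
&\qquad\ge\inf_{\tilde\theta\in\tilde\Theta}
\{-\log P_{\tilde\theta}(Z_f)+L(\tilde\theta|Z_{in})\}.
\end{split}
\end{equation}
Exponentiating and integrating shows that a valid penalty satisfies
\begin{equation}\label{kraft}
\int\sup_{\theta\in\Theta_k}P_\theta(Z)\,e^{-\pen(\theta|Z_{in})}\,dZ_f\le1 .
\end{equation}
With $m$ the size of $I$, or its expected size, the penalty we validate is
\begin{equation}\label{pen}
\begin{split}
\pen_\gamma(\theta|Z_{in})={}&\frac{k(\theta)}2\log\frac{\gamma n}m
+\log\binom p{k(\theta)}\\
&+\log\bigl(2\hat P(Z_{in})\bigr),
\end{split}
\end{equation}
where $\gamma$ is a constant and $\hat P(Z_{in})=\max_{\Theta_k}P_\theta(Z_{in})$.
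The last term does not involve $\theta$. It takes back the charge for $Z_{in}$ that
is included in $-\log P_\theta(Z)$.

\begin{remark}
The initial sample matters only for coding. Risk bounds for $l_0$ penalized least
squares are available without it \cite{BM}, and we do not pursue them.
\end{remark}

Section II reduces validity to a comparison of determinants and shows that $k+1$
initial observations suffice for Gaussian designs. Section III contains the main
result. If the entries of $X$ are bounded and its sparse eigenvalues are bounded
below, then \eqref{pen} is valid for a random initial sample with
\begin{equation}\label{order}
m\ \ge\ C\,k\log(2k)\log(ep/k).
\end{equation}
Section IV shows that for a full factorial design, a small multiple of this number
leaves no valid penalty that is bounded on $\Theta_k$.

The determinants could be controlled through the restricted isometry property.
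For bounded orthonormal or Riesz systems, the best bounds we know for that property
need order $k\log^2k\log p$ random rows \cite{HR,BDJR}. For the corresponding
property in the $l_1$ norm, Dai and Temlyakov \cite{DT} need order
$k\log^2k\,(\log k+\log\log p)\log p$. In the other direction, B{\l}asiok et al.\
\cite{BLLMR} showed that order $k\log k\log(p/k)$ random rows of a Walsh matrix are
needed merely to exclude sparse null vectors. We prove the $l_1$ property under
\eqref{order}, which closes this gap for null vectors and for the $l_1$ norm. We then
show that the $l_1$ property is enough to control determinants.

\begin{remark}
The proof draws on several known ideas. Unbiased rounding is Maurey's argument, as
used in \cite{BHLL,CB}. Splitting fitted values by magnitude, with approximations
that may fail on a few rows, comes from \cite{B,HR}. Passing between entropy bounds
in different norms by iteration goes back to \cite{BLM} and is used in \cite{DT}.
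The change of measure is the PAC-Bayes inequality \cite{C}. What we add is a code
which refits a sparse vector after each magnitude and whose length adapts to the
fitted values, so that the costs of all magnitudes add up without a further logarithm.
\end{remark}

Below, $C$ and $c$ denote positive absolute constants and $|\cdot|_2$ is the
Euclidean norm.

\section{Validity of $l_0$ Penalty Given an Initial Sample}
Fix a set $S$ of $r\le k$ columns. Let $G_S$ be their Gram matrix over all rows and
$G_{in,S}$ their Gram matrix over the rows in $I$. Define
\[
V(S)=\frac12\log\frac{\det G_S}{\det G_{in,S}},\quad
\hat P_S=\max_{\theta\in\R^S}P_\theta(Z_{in}),
\]
with $V(\emptyset)=0$ and $V(S)=\infty$ if $G_{in,S}$ is singular.

Suppose first that $V(S)$ is finite. Choose coordinates on $\R^S$ in which $G_S$ is
the identity and $G_{in,S}$ is diagonal, with entries $\beta_l\in(0,1]$. Let $C_S$
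be the lattice $2\mathbb Z^r$ in these coordinates. Up to a constant,
$-\log P_\theta(Z)$ is half the squared distance to the least squares fit. So the
lattice point $\tilde\theta$ nearest to that fit satisfies
\begin{equation}\label{round}
-\log P_{\tilde\theta}(Z)\le\min_{\theta\in\R^S}\{-\log P_\theta(Z)\}+r/2 .
\end{equation}
The sum of a unimodal function over $2\mathbb Z$ is at most its maximum plus half its
integral. Hence
\[
\sum_{\tilde\theta\in C_S}P_{\tilde\theta}(Z_{in})
\le\hat P_S\prod_{l=1}^r\Bigl(1+\sqrt{\tfrac{\pi}{2\beta_l}}\Bigr)
\le 4^re^{-r/2}e^{V(S)}\hat P_S ,
\]
because $(1+\sqrt{\pi/2})\sqrt e<4$. Given numbers $c_S$, which may depend on
$Z_{in}$, assign to $\tilde\theta\in C_S$ the length
\[
L(\tilde\theta|Z_{in})=-\log P_{\tilde\theta}(Z_{in})+c_S-r/2 .
\]
A point lying in several lattices gets the least of its lengths. By \eqref{round},
inequality \eqref{valid} holds for the penalty $c_{S(\theta)}$. The Kraft sum is at
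most
\begin{equation}\label{sum}
\sum_{|S|\le k}4^{|S|}e^{V(S)-c_S}\hat P_S .
\end{equation}

For a converse we use a standard computation \cite{LB,G}. We have
\[
\int_{\R^S}P_\theta(Z)\,d\theta
=\frac{(2\pi)^{r/2}}{\sqrt{\det G_S}}\max_{\theta\in\R^S}P_\theta(Z).
\]
Integrating over $Z_f$ turns the left side into
$\int P_\theta(Z_{in})d\theta=(2\pi)^{r/2}\hat P_S/\sqrt{\det G_{in,S}}$. Therefore
\[
\int\max_{\theta\in\R^S}P_\theta(Z)\,dZ_f=e^{V(S)}\hat P_S ,
\]
also when $V(S)=\infty$. Vectors with support exactly $S$ are dense in $\R^S$, so
\eqref{kraft} yields part (b) of the following.

\begin{theorem}\label{crit}
(a) If all $V(S)$ with $|S|\le k$ are finite and \eqref{sum} is at most one, the
penalty $c_{S(\theta)}$ is valid. In particular $\pen_\gamma$ is valid if
\begin{equation}\label{vol}
V(S)\le\frac{|S|}2\log\frac{\gamma n}{64m}\quad\text{for all }|S|\le k .
\end{equation}
(b) A valid penalty has supremum at least $V(S)+\log\hat P_S$ over the vectors
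with support $S$. Hence if $X\theta$ vanishes on $I$ for some nonzero
$\theta\in\Theta_k$, no penalty bounded on $\Theta_k$ is valid.
\end{theorem}

For the second claim in (a), note that under \eqref{vol} the sets of size $r$
contribute at most $2^{-r-1}$ to \eqref{sum}.

\begin{remark}
The term $\frac{k(\theta)}2\log\frac nm$ in \eqref{pen} is the right one. If rows
enter $I$ independently with probability $m/n$, the Cauchy--Binet formula gives
$\E e^{-2V(S)}=(m/n)^{|S|}$. So for each $S$, the inequality
$V(S)\le\frac{|S|}2\log\frac nm-u$ has probability at most $e^{-2u}$.
\end{remark}

\subsection{Gaussian Designs}
Let the rows of $X$ be independent $N(0,\Sigma)$ with any nonsingular $\Sigma$, and
let $I$ consist of the first $m$ rows, where $k<m<n$. For $|S|=r$, the ratio
$e^{-2V(S)}$ is Wilks' statistic. It is distributed as a product of independent
$\mathrm{Beta}(\frac{m-l+1}2,\frac{n-m}2)$ variables, $l=1,\dots,r$
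\cite[Sec.~8.4]{A}. Using $\sqrt{x/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ for
$x\ge\frac12$,
\begin{align*}
\E e^{V(S)}&=\prod_{l=1}^r
\frac{\Gamma(\frac{m-l}2)\,\Gamma(\frac{n-l+1}2)}
{\Gamma(\frac{m-l+1}2)\,\Gamma(\frac{n-l}2)}\\
&\le\prod_{l=1}^r\sqrt{\frac{2n}{m-l}}\le\Bigl(\frac{4en}m\Bigr)^{r/2}.
\end{align*}
The last step uses $(m-1)\cdots(m-r)\ge((m-1)/e)^r$ and $m-1\ge m/2$. Take
$\gamma=256e$ and let $c_S$ be given by \eqref{pen}. After $\hat P_S$ is replaced by
$\hat P(Z_{in})$, the sum \eqref{sum} depends on $X$ alone and has mean at most
one. Markov's inequality gives the first claim below, and Theorem~\ref{crit}(b) gives
the second.

\begin{theorem}
For a Gaussian design with $k+1\le m<n$, the penalty
$\pen_{256e}+\log(1/\alpha)$ is valid with probability at least $1-\alpha$. If
$m<k$, no penalty bounded on $\Theta_k$ is valid.
\end{theorem}

\section{Validity of $l_0$ Penalty in Bounded Designs}
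In a discrete design the initial rows can be exactly singular on some supports, and
the averaging just used fails. We need a statement that holds for all supports at
once.

View $X\theta$ as a function on the rows. For such a function $g$, write
\[
\av g=\frac1n\sum_{i=1}^ng(i),\quad \av g_I=\frac1m\sum_{i\in I}g(i),\quad
\|g\|^2=\av{g^2}.
\]
Each row enters $I$ independently with probability $m/n\le1$. We assume
\begin{equation}\label{ass}
|X_{il}|\le1,\qquad \|X\theta\|^2\ge\kappa|\theta|_2^2
\ \text{ whenever }k(\theta)\le2k ,
\end{equation}
and we put $K=2k/\kappa$. Necessarily $\kappa\le1$, so $K\ge2$. No upper bound on
the eigenvalues and no relation between $n$ and $p$ is assumed.

For $\theta\in\Theta_k$ and $f=X\theta$, assumption \eqref{ass} gives
\begin{equation}\label{sup}
\max_if(i)^2\le k(\theta)\,|\theta|_2^2\le\frac{k(\theta)}\kappa\|f\|^2 .
\end{equation}
Since $\|f\|^2\le\av{|f|}\max|f|$, it follows that $\max|f|\le K\av{|f|}$. We
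normalize $\av{|f|}=1$, so that $|f|\le K$. The aim is to show that $\av{|f|}_I$ is
close to one for all such $f$.

\subsection{A Code for the Fitted Values}
Fix $0<\epsilon\le1/8$ and set
\[
\eta=(\epsilon/K)^2,\qquad\Lambda=\log(2/\eta),\qquad t_j=K2^{-j}.
\]
We use the levels $j=1,\dots,J$, where $J$ is the first index with
$t_J\le\epsilon$. Thus $t_J>\epsilon/2$ and $\sum_{j=1}^Jt_j\le K$. The code describes
$f$ to accuracy $\epsilon t_j$ at level $j$, starting from the coarsest level.

\emph{Messages.} The message at level $j$ consists of a positive integer $A_j$ and
two vectors $z_j^+,z_j^-$ of $p$ nonnegative integers each. Put
\[
q_j=4A_j^2\Lambda/\epsilon^2,\qquad h_j=A_jt_j/q_j .
\]
Under the reference law $\Pi$ the levels are independent, $A_j$ takes the value $A$
with probability $2^{-A}$, and given $A_j$ the $2p$ integers are independent Poisson
variables with mean $q_j/(2p)$.

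\emph{Decoding.} Start with $b_1=0$. Given $b_j\in\Theta_k$ and the message at level
$j$, form
\[
F_j=X\bigl(b_j+h_j(z_j^+-z_j^-)\bigr).
\]
Let $u_j$ be $F_j1\{|F_j|>t_j\}$, truncated to $[-K,K]$. Let $b_{j+1}$ minimize
$\|Xb-u_j\|$ over $b\in\Theta_k$, with ties broken by a fixed rule. The minimum exists
because $X\Theta_k$ is a finite union of subspaces. The function $F_j$ depends on the
first $j$ messages, and involves neither $\theta$ nor $I$.

\emph{Encoding.} Each normalized $\theta$ defines a law $Q_\theta$ on messages. Given
the messages before level $j$, put $v=\theta-b_j$, which has at most $2k$ nonzero
entries. Let $A_j$ be the least positive integer with
$\sqrt{2k}\,|v|_2\le A_jt_j$. Draw the entries of $(z_j^+,z_j^-)$ as independent Poisson
variables with mean vector $a=(v^+,v^-)/h_j$, where $v^\pm$ are the positive and
negative parts of $v$. Then
\begin{equation}\label{a}
\textstyle\sum_la_l\le\sqrt{2k}\,|a|_2\le q_j .
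\end{equation}
We write $\E_\theta$ for expectation under $Q_\theta$.

We first check accuracy. Fix a row $i$ and condition on the messages before level $j$.
Then $(F_j(i)-f(i))/h_j$ is a sum of independent centered Poisson variables with
coefficients in $[-1,1]$. Since $e^x-1-x\le x^2$ for $|x|\le1$, its log moment generating
function at $\sigma\in[-1,1]$ is at most $q_j\sigma^2$, by \eqref{a}. Apply Chernoff's
bound with $\sigma=\pm\epsilon/(2A_j)$, noting that
$\epsilon t_j/h_j=\epsilon q_j/A_j$. The exponent is
$-\epsilon^2q_j/(4A_j^2)=-\Lambda$. So for every row $i$ and level $j$,
\begin{equation}\label{acc}
Q_\theta\bigl(|F_j(i)-f(i)|>\epsilon t_j\bigr)\le\eta .
\end{equation}

Next we bound the description length. The Kullback--Leibler divergence of
Poisson$(a_l)$ from Poisson$(\lambda)$ is $a_l\log(a_l/\lambda)-a_l+\lambda$. For
$\lambda=q_j/(2p)$ we have
$\log(a_l/\lambda)\le\log(p/k)+2ka_l/q_j$. By \eqref{a}, the conditional divergence of
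$Q_\theta$ from $\Pi$ at level $j$ is therefore at most
\[
A_j\log2+q_j\log(p/k)+2q_j\le3q_j\log(ep/k).
\]
Let $D_j$ be the divergence for the first $j$ levels together. The chain rule and
$\sum_{j\ge l}t_j\le2t_l$ give
\begin{equation}\label{chain}
\sum_jt_jD_j\le\frac{24\Lambda}{\epsilon^2}\log\frac{ep}k\,
\sum_jt_j\,\E_\theta A_j^2 .
\end{equation}

It remains to bound $A_j$, and this is where refitting helps. Suppose that
$|F_j(i)-f(i)|\le t_j/2$. If $|F_j(i)|>t_j$, then
$|f(i)-u_j(i)|\le t_j/2\le|f(i)|$, since truncation cannot increase the error. Otherwise
$u_j(i)=0$ and $|f(i)|\le3t_j/2$. In both cases
\[
|f(i)-u_j(i)|\le\min\{|f(i)|,2t_j\}.
\]
On every row $|f-u_j|\le2K$. Thus \eqref{acc} gives
\[
\E_\theta\|f-u_j\|^2\le\av{\min\{f^2,4t_j^2\}}+4\epsilon^2 .
\]
As $\theta$ competes in the minimization that defines $b_{j+1}$, we have
$\|f-Xb_{j+1}\|\le2\|f-u_j\|$. Hence
\[
\E_\theta\|f-Xb_j\|^2\le4\av{\min\{f^2,16t_j^2\}}+16\epsilon^2
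\]
for $j\ge2$. This also holds for $j=1$, because $b_1=0$ and $|f|\le2t_1$. By \eqref{ass},
$A_j\le1+\sqrt K\,\|f-Xb_j\|/t_j$, and so
\[
t_j\E_\theta A_j^2\le2t_j+8K\av{\min\{f^2/t_j,16t_j\}}+32K\epsilon^2/t_j .
\]
For any real $y$, splitting the sum at $t_j=|y|/4$ leaves two geometric series, and
\begin{equation}\label{geo}
\sum_j\min\{y^2/t_j,\,16t_j\}\le16|y| .
\end{equation}
Also $\sum_j1/t_j\le4/\epsilon$ and $\av{|f|}=1$. Therefore
$\sum_jt_j\E_\theta A_j^2\le200K$, and \eqref{chain} becomes
\begin{equation}\label{length}
\sum_jt_jD_j\le4800\,\epsilon^{-2}K\Lambda\log(ep/k)
\end{equation}
for every normalized $\theta\in\Theta_k$.

\subsection{Sums of Absolute Values}
Now suppose that
\begin{equation}\label{m}
m\ge5000\,\epsilon^{-4}K\Lambda\log(ep/k),
\end{equation}
and put $\tau=\epsilon^2m/K$. For a fixed function $g$ on the rows with values in
$[0,1]$, and for $\sigma=\pm\epsilon$, independence of the selections gives
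\[
\E\exp\Bigl(\sigma\sum_{i\in I}g(i)\Bigr)
\le e^{m\av{e^{\sigma g}-1}}\le e^{m(\sigma+\epsilon^2)\av g}.
\]
So the variable
\[
W(g,\sigma)=\exp\{\sigma m(\av g_I-\av g)-\epsilon^2m\av g\}
\]
has mean at most one over the choice of $I$. Define
\[
g_j(y)=\min\{(|y|-t_j)_+,\,t_j\}.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{event}
\E_\Pi W\bigl(g_j(F_j)/t_j,\sigma\bigr)\le2^je^\tau
\end{equation}
for all $j$ and both signs. Also $|I|\le2m$ except with probability
$e^{-m/3}\le e^{-\tau}$. Fix an $I$ with both properties. Neither property refers to
$\theta$.

For any law $Q$ and bounded $\phi$, one has
$\E_Q\phi\le D(Q\|\Pi)+\log\E_\Pi e^\phi$. Apply this to the first $j$ messages under
$Q_\theta$, with $\phi=\log W(g_j(F_j)/t_j,\sigma)$. Writing
$\bar g_j(i)=\E_\theta\,g_j(F_j(i))$, we get from \eqref{event} that
\[
\bigl|\av{\bar g_j}_I-\av{\bar g_j}\bigr|
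\le\epsilon\av{\bar g_j}+\frac{t_j(D_j+j\log2+\tau)}{\epsilon m}.
\]
Sum over $j$ and put $\bar g=\sum_j\bar g_j$. We have $\sum_jt_jj\log2\le2K$ and
$\sum_jt_j\tau\le\epsilon^2m$. With \eqref{length} and \eqref{m}, this gives
\begin{equation}\label{dev}
\bigl|\av{\bar g}_I-\av{\bar g}\bigr|\le\epsilon\av{\bar g}+2\epsilon .
\end{equation}

Finally we compare $\bar g$ with $|f|$. The function $g_j$ is $1$-Lipschitz, takes values
in $[0,t_j]$ and vanishes on $[-t_j,t_j]$. So \eqref{acc} implies
\[
|\bar g_j(i)-g_j(f(i))|\le\epsilon t_j1\{|f(i)|>t_j/2\}+\eta t_j .
\]
For $|y|\le K$ we have $\sum_jg_j(y)=(|y|-t_J)_+$. The $t_j$ smaller than $2|y|$ add up to
at most $4|y|$, and both $t_J$ and $\eta K$ are at most $\epsilon$. Hence on every row
\[
\bigl|\bar g(i)-|f(i)|\bigr|\le4\epsilon|f(i)|+2\epsilon .
\]
Averaging over all rows gives $|\av{\bar g}-1|\le6\epsilon$, so the right side of
\eqref{dev} is at most $4\epsilon$. Averaging over $I$, with $x=\av{|f|}_I$, gives
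$|\av{\bar g}_I-x|\le4\epsilon x+4\epsilon$. Altogether
$|x-1|\le14\epsilon+4\epsilon x$. Since $\epsilon\le1/8$, this implies
$|x-1|\le36\epsilon$. Replacing $\epsilon$ by $\epsilon/36$ and using homogeneity in
$\theta$, we have proved the following.

\begin{theorem}\label{lone}
Assume \eqref{ass}, let $0<\epsilon\le1$, and suppose that
\[
C\epsilon^{-4}K\log(K/\epsilon)\log(ep/k)\le m\le n .
\]
With probability at least $1-3e^{-c\epsilon^2m/K}$, we have $|I|\le2m$ and, for all
$\theta\in\Theta_k$,
\[
(1-\epsilon)\av{|X\theta|}\le\av{|X\theta|}_I\le(1+\epsilon)\av{|X\theta|}.
\]
\end{theorem}

\begin{remark}
We do not obtain the usual restricted isometry property at this sample size. With
squares in place of absolute values, the sum \eqref{geo} becomes
$\sum_j\min\{y^2,16t_j^2\}$, which can be as large as order $y^2\log K$. The proof also uses
exact sparsity, through the refitted vectors $b_j$.
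\end{remark}

\subsection{Determinants}
A lower bound on $l_1$ norms allows a few eigenvalues of $G_{in,S}$ to be small. We show
that it does not allow many. Suppose that the conclusion of Theorem~\ref{lone} holds
with $\epsilon=1/2$, and fix $S$ with $1\le|S|=r\le k$.

Choose a basis $f_1,\dots,f_r$ of the span of these columns which is orthonormal for
$\|\cdot\|$ and diagonalizes the form $\av{f^2}_I$, with eigenvalues
$\lambda_1\le\dots\le\lambda_r$. Then
\[
e^{-2V(S)}=(m/n)^r\lambda_1\cdots\lambda_r .
\]
For $l\le r$ put $w=f_1^2+\dots+f_l^2$. The value $w(i)$ is the maximum of $f(i)^2$ over
unit vectors $f$ in the span of $f_1,\dots,f_l$. So $w\le r/\kappa$ by \eqref{sup}. As
$\av w=l$, it follows that
\[
\av{\sqrt w}\ge l\sqrt{\kappa/r}.
\]
Apply Theorem~\ref{lone} to $\xi_1f_1+\dots+\xi_lf_l$ and average over independent standard
normal $\xi_1,\dots,\xi_l$. The mean absolute value at row $i$ is $\sqrt{2w(i)/\pi}$, so
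$\av{\sqrt w}_I\ge\frac12\av{\sqrt w}$. On the other hand, Cauchy--Schwarz and $|I|\le2m$
give
\[
\av{\sqrt w}_I\le\sqrt{2\av w_I}\le\sqrt{2l\lambda_l}.
\]
Combining the three bounds, $\lambda_l\ge\kappa l/(8r)$. Since $r!\ge(r/e)^r$, we get
$\lambda_1\cdots\lambda_r\ge(\kappa/8e)^r$, that is,
\[
V(S)\le\frac r2\log\frac{8en}{\kappa m}.
\]
This is \eqref{vol} with $\gamma=512e/\kappa$, and Theorem~\ref{crit} gives our main result.

\begin{theorem}\label{main}
Assume \eqref{ass}, let $K=2k/\kappa$ and $\gamma=512e/\kappa$, and suppose that
\[
CK\log K\,\log(ep/k)\le m\le n .
\]
With probability at least $1-3e^{-cm/K}$, the initial sample has at most $2m$ rows,
\eqref{vol} holds, and $\pen_\gamma$ is valid on all of $\Theta_k$.
\end{theorem}

\begin{remark}
The factor $1/\kappa$ cannot be dropped. The $n\times n$ identity design has $\kappa=1/n$,
and by Theorem~\ref{crit}(b) it needs every row in $I$, even for $k=1$.
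\end{remark}

\begin{remark}
The constant term can be made to adapt to the true sparsity, as it does in \cite{CB}. Put
\[
M=\sum_{|S|\le k}2^{-|S|-1}\binom p{|S|}^{-1}m^{-|S|/2}\hat P_S .
\]
Under \eqref{vol}, Theorem~\ref{crit}(a) also validates
\[
\frac{k(\theta)}2\log(\gamma n)+\log\binom p{k(\theta)}+\log(2M),
\]
whose leading terms are half of those in \cite{CB}. Suppose that $\theta^\star$ is true,
with noise vector $\xi$ on the initial rows. Then
$\log(\hat P_S/P_{\theta^\star}(Z_{in}))\le\chi_S/2$, where $\chi_S$ is the squared length of
the projection of $\xi$ on the columns in $S\cup S(\theta^\star)$. We have
\[
\chi_S\le(1-1/m)\chi_S+|\xi|_2^2/m
\]
and $\E e^{(1-1/m)\chi_S/2}\le m^{(|S|+k(\theta^\star))/2}$. With $|I|\le2m$, Jensen's
inequality gives
\[
\E\log\frac M{P_{\theta^\star}(Z_{in})}\le1+\frac{k(\theta^\star)}2\log m .
\]
\end{remark}

\section{Invalidity of $l_0$ Penalty in Factorial Designs}
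Consider the full factorial design in $d$ two-level factors, with all interactions. Here
$n=p=2^d$, rows and columns are indexed by $\mathbb F_2^d$, and
$X_{xy}=(-1)^{x\cdot y}$. This is the Walsh matrix, and \eqref{ass} holds with $\kappa=1$.
Let $k=2^s$. The indicator of an affine subspace $H$ of codimension $s$ is a linear
combination of the $k$ columns in the annihilator of its direction space. By
Theorem~\ref{crit}(b), no bounded penalty is valid if $I$ misses some such $H$.

That a small random $I$ does miss one was shown by B{\l}asiok et al.\ \cite{BLLMR}. For
completeness we give their second moment argument in the range
$d^2\le k\le p^{1/3}$. Suppose that $m\le ksd/20$ and put $\rho=m/p$, which is at most $1/2$
for large $d$. Let $Y$ be the average over all $H$ of
\[
(1-\rho)^{-|H|}\,1\{H\cap I=\emptyset\}.
\]
Then $\E Y=1$. For independent uniform $H$ and $H'$,
\[
\E Y^2=\E(1-\rho)^{-|H\cap H'|}\le\E e^{2\rho|H\cap H'|}.
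\]
If the two annihilators meet in dimension $\ell$, then
$\rho|H\cap H'|\le m2^{\ell-2s}$. For $1\le\ell\le s$ we have $s2^{\ell-s}\le\ell$, so
$2\rho|H\cap H'|\le\ell d/10$.

The first annihilator has at most $2^{\ell s}$ subspaces of dimension $\ell$. Each lies in
the second annihilator with probability at most $2^{-\ell(d-s)}$. As $s\le d/3$, an
intersection of dimension $\ell$ has probability at most $2^{-\ell d/3}$. Therefore
\[
\E Y^2\le e^{2m/k^2}+\sum_{\ell\ge1}\bigl(2^{-1/3}e^{1/10}\bigr)^{\ell d}.
\]
Here $m/k^2\le s/(20\sqrt k)$, so the right side tends to one as $d\to\infty$. By
Cauchy--Schwarz, $Y>0$ with probability at least $1/\E Y^2$. This proves the following.

\begin{theorem}\label{lower}
For the Walsh design, let $k$ be a power of two with $(\log_2p)^2\le k\le p^{1/3}$, and let
\[
m\le\tfrac1{20}\,k\log_2k\,\log_2p .
\]
With probability tending to one as $p\to\infty$, no penalty bounded on $\Theta_k$ is valid.
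\end{theorem}

\begin{remark}
In \cite{BLLMR}, a $k$-sparse null vector is shown to exist for
$m\le ck\log k\log(p/k)$ whenever $\min\{k,p/k\}$ exceeds a fixed power of $\log p$. Throughout
that range Theorems~\ref{lone} and \ref{main} are therefore sharp up to the constant. Raising
$m$ by a constant factor takes the Walsh design from having no valid bounded penalty to
having the penalty \eqref{pen}.
\end{remark}

\begin{remark}
Choosing $I$ by hand can save at most a factor of order $\log k$ in this design. Cut
$\mathbb F_2^d$ in half $s-1$ times by hyperplanes, always keeping the half with fewer points
of $I$. This leaves an affine space of dimension $d-s+1$ with at most $2|I|/k$ points of $I$.
If there are at most $d-s+1$ of them, they lie in a hyperplane of that space, whose complement
has codimension $s$ and misses $I$. So a valid bounded penalty requires
$|I|>\frac k2\log_2(2p/k)$. We do not know whether this smaller order can be attained.
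\end{remark}

\end{document}
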